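\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\bI{\mathbf I}
\def\bE{\mathbf E}
\def\bX{\mathbf X}
\def\bZ{\mathbf Z}
\def\Var{{\rm Var}}
\def\Tr{{\rm Tr}}
\def\sign{{\rm sign}}

\begin{document}
\title{Sharp Unlabeled Sample Complexity of\\ Self-Supervised Metric Learning in Multi-View Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distance learned from unlabeled multi-view data can replace the ambient dimension by the latent dimension in the error rates of downstream tasks. \citet{wang} proved this under a latent factor model, provided the unlabeled sample is large enough to estimate a target distance consistently. We show that consistency is not needed. A learned distance acts on the downstream data through one extra noise term, and a simple spectral method controls this term even when no consistent estimator exists. This removes the logarithm from the sample size sufficient for sample identification. For two-sample testing, $k$-means clustering and $k$-nearest neighbor classification, it also divides the leading term by the signal-to-noise ratio, a gain that can be polynomial in the dimension. Under a Gaussian model we give matching lower bounds that apply to all procedures. For the two testing tasks we obtain the minimax detection radius as a function of the unlabeled sample size, and we locate the exact threshold at which it jumps from the Euclidean rate to the rate of the target distance.
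\end{abstract}

\section{Introduction}

\subsection{Learned Distances in Multi-View Data}

Suppose that each of $m$ unlabeled samples is recorded in $n$ views,
$$
X_{i,j}=BZ_i+\epsilon_{i,j}\in\RR^d,\qquad i=1,\ldots,m,\quad j=1,\ldots,n,
$$
where $Z_i\in\RR^K$ is a latent variable shared by the views. Let $\lambda$ be the strength of the factors, $\sigma^2$ the noise level and $U$ an orthonormal basis of the column space of $B$. \citet{wang} proposed the target distance $D^{\ast\ast}(x,x')=\|U^T(x-x')\|^2$. With this distance, the performance of four downstream methods depends on $K$ instead of $d$. The methods are $k$-nearest neighbor ($k$-NN) classification, two-sample testing, $k$-means clustering and sample identification. We call their rates under $D^{\ast\ast}$ the oracle rates.

The main result of that paper (Theorems 4 and 5 and Corollary 1, in the arXiv numbering) transfers the oracle rates to an estimated distance. It asks that the estimation error tend to zero. Writing $\ell=n\lambda/\sigma^2$, this holds for a spectral estimator when
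\begin{equation}\label{eq:old}
m\gg\log(d+m)\left(K+{d\over\ell}+{d\over\ell^2}\right).
\end{equation}
The accompanying lower bound shows that \eqref{eq:old} is nearly necessary for estimating the distance. It does not concern the downstream tasks. How many unlabeled samples do the tasks themselves need? What can be achieved with fewer?

\subsection{Subspace Estimation and Downstream Tasks}

Later work has extended this framework to manifolds \citep{wang2} and has studied contrastive learning in spiked models through the $\sin\Theta$ error of the learned subspace \citep{ji}. The optimal $\sin\Theta$ rate under isotropic Gaussian noise is known \citep{cmw}. So is the spectral threshold above which sample eigenvectors are correlated with the truth \citep{bbp,paul}.

The observation that latent scores can be easier to recover than loadings is also not ours. It appears in work on principal component scores \citep{lzw,df}, on one-sided perturbation bounds \citep{cz}, and on clustering with hollowed Gram matrices \citep{afw,ndaoud}. \citet{fl} estimate factors with weight matrices that need not estimate the loadings.

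The closest downstream result we know is that of \citet{bw}, on linear discriminant analysis in a single-view factor model. For $s$ labeled samples, their minimax rate contains the term $d\sigma^4/(s\lambda^2)$, and their lower bound assumes that $d\sigma^2/(s\lambda)$ is small. Our classification bounds contain the multi-view analogue of this term. Related papers treat kernel ridge regression on predicted factors \citep{bhw}, the asymptotic risk of linear regression on pretrained principal components \citep{njaradi}, and transfer learning for clustering \citep{cn}. We are not aware of earlier work that gives the minimax detection radii studied here or the unlabeled sample complexity of the four tasks.

\subsection{A Sample Complexity Perspective}

We judge a learned distance by the noise that it lets in from the orthogonal complement of $U$. This noise has size $\sigma\tau$, where $\tau$ is the tangent of the largest angle between the learned subspace and the true one. Three of the four tasks already face variation of size $\sqrt{\lambda+\sigma^2}$ inside the true subspace. When $\lambda\gg\sigma^2$ they can therefore tolerate a large $\tau$, that is, a learned subspace nearly orthogonal to the truth. Table~\ref{tb:summary} lists the resulting sample sizes, where
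$$
\phi={\sigma^2\over\lambda+\sigma^2}.
$$
For example, fix $K$, $n$ and $\sigma$, and let $\lambda=d^a$ with $0<a<1/2$. For two-sample testing, \eqref{eq:old} asks for $m\gg d^{1-a}\log d$. We show that the correct order is $d^{1-2a}$, although consistent estimation of $D^{\ast\ast}$ needs $m\gg d^{1-a}$.

\begin{table}[h!]
\centering\small
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{cccc}
\hline\hline
Task & \citet{wang} & This paper & Lower bound\\
\hline
sample identification & \eqref{eq:old} & $K+\dfrac d\ell+\dfrac d{\ell^2}$ & Theorem~\ref{thm:radius}\\
two-sample test & \eqref{eq:old} & $K+\phi\dfrac d\ell+\dfrac d{\ell^2}$ & Theorem~\ref{thm:radius}\\
$k$-means & \eqref{eq:old} & $K+\phi\dfrac d\ell+\dfrac d{\ell^2}$ & Theorem~\ref{thm:label}\\
$k$-NN & $\log(d+m)(K+m_s)$ & $K+\phi\, m_s+\dfrac d{\ell^2}$ & Theorem~\ref{thm:label}\\
\hline\hline
\end{tabular}
\caption{Unlabeled sample sizes sufficient for the oracle rates. Here $s$ is the downstream sample size, $\alpha$ is the smoothness of the regression function, and $m_s=s^{2/(2\alpha+K)}(d/\ell+d/\ell^2)$. For $k$-means the oracle rate refers to the order of the error exponent. The scope of each lower bound is given in Section~\ref{sc:lower}.}
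\label{tb:summary}
\end{table}

The last row needs a comment. Corollary 1 of \citet{wang} is printed with the exponent $1/(2\alpha+K)$. However, Theorem 4 there asks for accuracy $s^{-1/(2\alpha+K)}$, and the error in Theorem 5 decays as $m^{-1/2}$. The exponent that follows is $2/(2\alpha+K)$, and we compare with that one.

For the testing tasks we also describe what happens with fewer samples. The minimax detection radius is the oracle radius with $K$ replaced by an effective dimension. This dimension is $d$ when $m\ll d/\ell^2$, and it is $K(1+d/(m\ell))^2$ when $m\gg d/\ell^2$. For fixed $K$ and $\ell$, the change is a jump located exactly at $m=d/\ell^2$.

Section~\ref{sc:model} sets up the model and the tasks. Section~\ref{sc:upper} presents the learned distance and its guarantees, and Section~\ref{sc:lower} the lower bounds. The proofs are in the Supplementary Material.

\section{Multi-View Model and Downstream Tasks}\label{sc:model}

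We use the model of \citet{wang}, with $n\ge2$ views and $K$ known. The pairs $(Z_i,Y_i)$ are independent copies of $(Z,Y)$, where $\Var(Z)=I_K$ and $Y\in\{-1,1\}$. The noise vectors are i.i.d.\ with mean zero and covariance $\Sigma$, and they are independent of the latent variables and labels. A view $X=BZ+\epsilon$ has a density. We write $B=U\Lambda^{1/2}$, where $\Lambda={\rm diag}(\lambda_1,\ldots,\lambda_K)$ has decreasing entries, and $P=UU^T$. The vectors $U^T\epsilon$ and $(I-P)\epsilon$ are independent. The downstream data are single views, independent of the unlabeled sample. We put $\mu=\EE(X|Y=1)-\EE(X|Y=-1)$, which lies in the column space of $U$.

A random vector $\xi$ is called $v$-sub-Gaussian if $\EE e^{\langle a,\xi\rangle}\le e^{v\|a\|^2/2}$ for all $a$. The following conditions, taken from Assumption 3 of \citet{wang}, are in force throughout. They do not require the noise to be isotropic or to have independent coordinates.

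\begin{assumption}\label{ap:model}
The noise $\epsilon$ is $\sigma^2$-sub-Gaussian, $Z-\EE Z$ is $1$-sub-Gaussian, and $\lambda\le\lambda_K\le\lambda_1\le\kappa\lambda$ for a constant $\kappa$.
\end{assumption}

For matrices, $\|\cdot\|$ is the spectral norm and $\sigma_K(\cdot)$ is the $K$th singular value. We fix an error level $\gamma\in(0,1/2)$ for the testing tasks. The detection radius of a test is the infimum of the separations $r$ at which its maximal type I and type II errors sum to at most $\gamma$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\kappa$ and $\gamma$ unless stated otherwise.

\paragraph{$k$-nearest neighbor classification} We observe $s$ labeled points, and $r_{\rm nn}(D)$ is the expected excess risk of $k$-NN with distance $D$ over the Bayes rule. Let $T=U^TX/\sqrt{\lambda+\sigma^2}$ be the relevant part of $X$ on a unit scale. Since $(I-P)X$ is independent of $(T,Y)$, we can write $\PP(Y=1|X)=\eta(T)$. Define
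$$
g(y)=|\eta(y)-1/2|\qquad{\rm and}\qquad p(y)=\inf_{0<r\le1}r^{-K}\PP(\|T-y\|\le r).
$$

\begin{assumption}\label{ap:knn}
There are $0<\alpha\le1$, $\beta\ge0$ and $L>0$ such that, for all $y,y'$ and $t>0$,
\begin{enumerate}[label=(\alph*)]
\item $|\eta(y)-\eta(y')|\le L\|y-y'\|^\alpha$;
\item $\PP(g(T)\le t)\le Lt^\beta$;
\item $\EE\big[g(T)\bI\big(g(T)p(T)^{\alpha/K}\le t\big)\big]\le Lt^{1+\beta}$.
\end{enumerate}
\end{assumption}

Conditions (a) and (b) are the usual smoothness and margin conditions \citep{at}, except that (b) also counts the set where $\eta=1/2$. If $p$ is bounded below on the support of $T$, as in the analysis of \citet{wang}, then (c) follows from (b) after enlarging $L$. Condition (c) also allows unbounded supports.

\paragraph{Two-sample testing} We observe $s$ labeled points with $\PP(Y=1)=1/2$, and test the independence of $Y$ and $Z$ against $\|\mu\|\ge r$. Let $s_+$ and $s_-$ be the class sizes. The energy statistic is
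$$
E(D)=-\sum_{i\ne j}w_{ij}D(X_i,X_j),\qquad
w_{ij}=\begin{cases}1/(s_\pm(s_\pm-1)),&Y_i=Y_j=\pm1,\\-1/(s_+s_-),&Y_i\ne Y_j.\end{cases}
$$
It is calibrated at level $\gamma/2$ with at least $4/\gamma$ random permutations. The detection radius is denoted by $r_{\rm ts}(D)$.

\paragraph{$k$-means clustering} We observe $s$ points whose hidden labels satisfy $\PP(Y=1)=1/2$ and $Z|Y\sim N(Y\theta/2,\Omega_Z)$, with $\Omega_Z\preceq I_K$. \citet{wang} takes $\Omega_Z=I_K-\theta\theta^T/4$, which forces $\|\theta\|\le2$. To cover well separated clusters, we let the latent law in this task differ from that of the unlabeled sample. Lloyd's algorithm starts from an assignment whose mis-clustering rate is at most $h_0<1/2$, and it runs for at least $3+\log s$ iterations. The expected final mis-clustering rate is $r_{\rm km}(D)$.

\paragraph{Sample identification} We observe $X_j=Bz_j+\epsilon_j$ for $j=1,2$, with Gaussian noise and fixed $z_1,z_2$. We test $z_1=z_2$ against $\|z_1-z_2\|\ge r$, and reject when $D(X_1,X_2)$ exceeds its upper $\gamma/2$ null quantile. The detection radius is $r_{\rm id}(D)$.

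\section{Metric Learning without Consistency}\label{sc:upper}

\subsection{Inaccurate Distances on Downstream Tasks}

Consider a distance $D_W(x,x')=\|W^T(x-x')\|^2$, where $W\in\RR^{d\times K}$ and $Q=W^TU$ is invertible. The learned features decompose exactly as
\begin{equation}\label{eq:decomp}
W^TX=Q(U^TX+\zeta),\qquad \zeta=Q^{-1}W^T(I-P)\epsilon .
\end{equation}
We define the \emph{leakage} $\tau$ and the \emph{distortion} $\chi$ of $W$ by
$$
\tau=\|Q^{-1}W^T(I-P)\|\qquad{\rm and}\qquad\chi=\|Q\|\,\|Q^{-1}\|.
$$
The vector $\zeta$ is $\sigma^2\tau^2$-sub-Gaussian and independent of $(Z,Y,U^T\epsilon)$. The leakage is the tangent of the largest principal angle between the column spaces of $W$ and $U$.

\begin{theorem}\label{thm:down}
Let $W$ be independent of the downstream data. Conditionally on $W$, the following bounds hold for every value of $\tau$.
\begin{enumerate}[label=(\alph*)]
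\item ($k$-nearest neighbor classification) Under Assumption~\ref{ap:knn} and with $k=\lceil s^{2\alpha/(2\alpha+K)}\rceil$,
$$
r_{\rm nn}(D_W)\le C\left(s^{-1/(2\alpha+K)}+\sqrt\phi\,\tau\right)^{\alpha(1+\beta)}.
$$
Here $C$ depends only on $K,\alpha,\beta,L$ and an upper bound for $\chi$.
\item (two-sample testing) If $s\ge C$, then
$$
r_{\rm ts}^2(D_W)\lesssim\chi^2\,{\|\Lambda+U^T\Sigma U\|_F+\sqrt K\|\Sigma\|\tau^2\over s}.
$$
\item ($k$-means clustering) Let $S=\|\mu\|^2/\{\chi^2(\lambda_1+\sigma^2+\sigma^2\tau^2)\}$ and $\varepsilon^2=(1+K/s)/S$. If $\varepsilon\le c$, then
$$
r_{\rm km}(D_W)\le2e^{-(1-C\varepsilon)S/8}+Ce^{-cs}.
$$
Here $c$ and $C$ depend only on $h_0$.
\item (sample identification)
$$
r_{\rm id}^2(D_W)\lesssim\chi^2\,{\|U^T\Sigma U\|_F+\sqrt K\|\Sigma\|\tau^2\over\lambda_K}.
$$
\end{enumerate}
\end{theorem}

Theorem 4 of \citet{wang} is stated in terms of $\Delta=\|WW^T-P\|$. If $\Delta<1$, then $\chi^2\le(1+\Delta)/(1-\Delta)$ and
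$$
\tau=\|(I-P)WW^TU(Q^TQ)^{-1}\|\le{\Delta\over1-\Delta}.
$$
The condition $\Delta=o(1)$ used there is thus the special case $\tau\to0$, $\chi\to1$. Theorem~\ref{thm:down} only needs a bounded $\chi$, and parts (a)--(c) allow $\tau\to\infty$ when $\phi\to0$. In addition, the constant in (a) does not depend on $d$ or on the diameter of the support of $X$.

\subsection{Spectral Metric Learning from Split Views}

We now need a method whose leakage can be bounded when $m\ll d/\ell$. In this range the noise in a $d\times d$ covariance estimate is larger than the signal in spectral norm. Algorithm~\ref{ag:split} therefore switches to a Gram matrix when there are fewer samples than dimensions. Two disjoint sets of views remove the bias of the Gram matrix, in the way that diagonal deletion does in \citet{afw} and \citet{ndaoud}.

\begin{algorithm}[h!]
\caption{Spectral Metric Learning from Split Views}\label{ag:split}
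\begin{algorithmic}
\REQUIRE Views $X_{i,j}$ for $i\le m$ and $j\le n$.
\ENSURE A matrix $W\in\RR^{d\times K}$, which defines the distance $D_W$.
\STATE Put $N=\lfloor m/2\rfloor$ and $\tilde X_{i,j}=(X_{2i-1,j}-X_{2i,j})/\sqrt2$ for $i\le N$.
\STATE Form $A_1,A_2\in\RR^{N\times d}$. Row $i$ of $A_1$ is the average of $\tilde X_{i,j}$ over the first $\lfloor n/2\rfloor$ views, and row $i$ of $A_2$ is the average over the remaining views.
\STATE If $N\ge d$, let $W$ consist of the top $K$ left singular vectors of $A_1^TA_2$.
\STATE If $N<d$, let $V$ consist of the top $K$ left singular vectors of $A_1A_2^T$, and put $W=A_1^TV$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:spectral}
Let $t\ge1$ and $m\ge C\{K+t+(d+t)/\ell^2\}$, and put
$$
\tau_m^2={d+t\over m}\left({1\over\ell}+{1\over\ell^2}\right).
$$
With probability at least $1-10e^{-t}$, the output of Algorithm~\ref{ag:split} satisfies
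$$
\tau\lesssim\tau_m\qquad{\rm and}\qquad\chi\lesssim1 .
$$
Let $\hat M^{\ast\ast}$ be the projection onto the column space of $W$, and let $\hat M^\ast$ keep the top $K$ eigenpairs of $(A_1^TA_2+A_2^TA_1)/(2N)$. If also $m\ge C(d+t)/\ell$, then on the same event
$$
\|\hat M^{\ast\ast}-UU^T\|\lesssim\tau_m\qquad{\rm and}\qquad\|\hat M^\ast-BB^T\|\lesssim\lambda\left(\sqrt{K+t\over m}+\tau_m\right).
$$
\end{theorem}

The last display removes the logarithmic gap between Theorems 5 and 6 of \citet{wang}. The first conclusion is the one we use, and it does not require $\tau_m$ to be small. Substituting it into Theorem~\ref{thm:down} and using $\|\Sigma\|\le\sigma^2$ gives the sample sizes in Table~\ref{tb:summary}.

\begin{corollary}\label{cor}
Fix $t\ge1$, let the constants depend on $t$, and suppose $m\ge C(K+d/\ell^2)$. With probability at least $1-10e^{-t}$, the distance of Algorithm~\ref{ag:split} has the following properties, each under the conditions of the corresponding part of Theorem~\ref{thm:down}.
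\begin{enumerate}[label=(\alph*)]
\item If $m\gtrsim\phi\,s^{2/(2\alpha+K)}(d/\ell+d/\ell^2)$, then $r_{\rm nn}\le Cs^{-\alpha(1+\beta)/(2\alpha+K)}$.
\item If $m\gtrsim\phi\,d/\ell$, then $r_{\rm ts}^2\lesssim\sqrt K(\lambda+\sigma^2)/s$.
\item If $m\gtrsim\phi\,d/\ell$, then the $k$-means exponent satisfies $S\asymp\|\mu\|^2/(\lambda+\sigma^2)$.
\item If $m\gtrsim d/\ell$, then $r_{\rm id}^2\lesssim\sqrt K\sigma^2/\lambda$.
\end{enumerate}
\end{corollary}

If $\tau_m\to0$, then orthonormalizing the columns of $W$ gives $\chi\to1$. The constant $1/8$ in the oracle exponent for $k$-means is then attained as well.

\section{Limits of Learning from Unlabeled Views}\label{sc:lower}

Could another distance, or a method that uses no distance, succeed with fewer samples? We answer this in the Gaussian model of Theorem 6 in \citet{wang}:
$$
Z\sim N(0,I_K),\qquad\epsilon\sim N(0,\sigma^2I_d),\qquad B\in\mathcal B=\{B:\lambda I_K\preceq B^TB\preceq\kappa\lambda I_K\},
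$$
with $\kappa>1$. A rotation of $Z$ makes $B^TB$ diagonal, so this is a special case of Section~\ref{sc:model}. A procedure may now be any function of the unlabeled and downstream data together, and it may know $\lambda$ and $\sigma$. We write
$$
q=1+{d\over m\ell}.
$$

\begin{assumption}\label{ap:lower}
We have $\min(m,d)\ge CK$ for a large enough constant $C$, and $s\le mn$.
\end{assumption}

The second condition says that the downstream sample is no larger than the number of unlabeled views, which is the usual situation in self-supervised learning.

\subsection{Sample Identification and Two-Sample Testing}

Let $r_{\rm id}^\ast$ and $r_{\rm ts}^\ast$ be the infima of the detection radii over all tests. The error probabilities are taken over both data sets and maximized over $B\in\mathcal B$. They are also maximized over $z_1,z_2$ in sample identification, and over the law of $Y$ given $Z$ in two-sample testing.

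\begin{theorem}\label{thm:radius}
Under Assumption~\ref{ap:lower}, there are constants $c_0$ and $C_0$ such that
$$
(r_{\rm id}^\ast)^2\asymp{\sqrt{d_m}\,\sigma^2\over\lambda}\qquad{\rm and}\qquad
(r_{\rm ts}^\ast)^2\asymp\min\left\{\lambda,\ {\sqrt K\lambda+\sqrt{d_m}\,\sigma^2\over s}\right\},
$$
where
$$
d_m=\begin{cases}d,&m\le c_0\,d/\ell^2,\\ Kq^2,&m\ge C_0\,d/\ell^2.\end{cases}
$$
The rates are attained by the Euclidean distance in the first case and by Algorithm~\ref{ag:split} in the second. For every $m$, the lower bounds hold with $\min(d,Kq^2)$ in place of $d_m$.
\end{theorem}

The minimum with $\lambda$ reflects the constraint $\|\mu\|^2\le4\lambda_1$, beyond which the alternative is empty.

Theorem~\ref{thm:radius} shows that parts (b) and (d) of Corollary~\ref{cor} are sharp whenever the oracle radius is of smaller order than the Euclidean one. In that case both tasks need $m>c_0d/\ell^2$ to reach the oracle radius. Sample identification also needs $q\lesssim1$, that is, $m\gtrsim d/\ell$. Two-sample testing needs $\sigma^2q\lesssim\lambda+\sigma^2$, that is, $m\gtrsim\phi d/\ell$.

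The two values of $d_m$ need not agree at $m\asymp d/\ell^2$. The next theorem shows that the radius does jump there, and it identifies the constant.

\begin{theorem}\label{thm:jump}
Fix $K,n,\lambda$ and $\sigma$. Let $d\to\infty$ with $m\ell^2/d\to y\in(0,\infty)$ and $\sqrt d\le s=o(d)$. With constants that may depend on the fixed parameters and on $y$,
$$
(r_{\rm id}^\ast)^2\asymp s\,(r_{\rm ts}^\ast)^2\asymp\begin{cases}\sqrt d,&y<1,\\1,&y>1.\end{cases}
$$
\end{theorem}

The value $y=1$ is the spectral threshold for the view averages. With $0.99\,d/\ell^2$ unlabeled samples, no test improves on the Euclidean distance by more than a constant factor. With $1.01\,d/\ell^2$ samples, the oracle rate is attained.

\subsection{Classification and Clustering}

Let $\Phi$ be the standard normal distribution function and $e_1$ the first coordinate vector.

\begin{theorem}\label{thm:label}
Suppose Assumption~\ref{ap:lower} holds.
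\begin{enumerate}[label=(\alph*)]
\item Let $\lambda\ge\sigma^2$ and $\PP(Y=1|Z)=\Phi(e_1^TZ/\sqrt3)$. For every classifier there is a $B$ with $B^TB=\lambda I_K$ at which its expected excess risk is at least
$$
c\min\left(1,\ {\phi\,d\over m\ell}\right).
$$
If $K\ge3$, these distributions satisfy Assumption~\ref{ap:knn} with $\alpha=\beta=1$ and with $L$ depending only on $K$.
\item Let $\ell\ge1$. In the clustering task let $\Omega_Z=I_K$, $s\ge2$ and $s(1+\|\theta\|^2)\le mn$. For every clustering method there is a $B$ with $B^TB=\lambda I_K$ at which its expected mis-clustering rate is at least
$$
c\exp\left(-{C\|\mu\|^2\over\lambda+\sigma^2q}\right).
$$
\end{enumerate}
\end{theorem}

Part (a) matches the term $\phi\tau^2$ in Theorem~\ref{thm:down}(a). Any classifier that attains the rate $s^{-2/(2+K)}$ as $s\to\infty$ therefore needs $m\gtrsim\phi\,s^{2/(2+K)}d/\ell$. In particular, the exponent $2/(2\alpha+K)$ cannot be lowered under Assumption~\ref{ap:knn} with $\alpha=\beta=1$. Part (b) matches the order of the exponent $S$, because Theorem~\ref{thm:spectral} with fixed $t$ gives $1+\tau^2\lesssim q$. The proof of Theorem~\ref{thm:down}(c) also supplies a data-driven initial assignment.

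\section{Conclusion}

The unlabeled sample size needed by a downstream task can be much smaller than the one needed to estimate the target distance. The relevant quantity is the leakage, compared with the variation that the task already faces. Our upper bounds allow general noise covariance, while the lower bounds concern the Gaussian submodel with $m\gtrsim K$ and $s\le mn$. Two questions remain open. For $k$-NN we have proved necessity only when $\alpha=\beta=1$, $K\ge3$ and $\lambda\ge\sigma^2$. For clustering we have determined the order of the error exponent when $\ell\ge1$, but not its constant in the range where the distance cannot be estimated consistently.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\def\thesection{S\arabic{section}}
\def\theequation{S\arabic{equation}}
\begin{center}\textbf{\LARGE Supplementary Material}\end{center}

\section{Proofs}

The technical lemmas are collected in Section~\ref{sc:lemmas}.

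\subsection{Proof of Theorem~\ref{thm:down}}

Each method is its Euclidean version applied to the features $F=W^TX$, and none of them changes when $W$ is rescaled. We may thus assume that the singular values of $Q$ lie in $[1,\chi]$. We use \eqref{eq:decomp} throughout, together with $\|\Var(\zeta)\|_F\le\sqrt K\|\Sigma\|\tau^2$.

\subsubsection{$k$-nearest neighbor classification}

Divide $F$ and $\zeta$ by $\sqrt{\lambda+\sigma^2}$. Then $F=Q(T+\zeta)$, where $\zeta$ is $\delta^2$-sub-Gaussian with $\delta=\sqrt\phi\,\tau$. In particular, $\EE\|\zeta\|^a\le C_{a,K}\delta^a$ for every $a>0$. Put $h=s^{-1/(2\alpha+K)}$, so that $h^{-2\alpha}\le k\le2sh^K$. Give the test point the index $0$, let $\mathcal N$ be the set of its $k$ neighbors, and write
$$
g_0=g(T_0),\qquad b={1\over k}\sum_{i\in\mathcal N}|\eta(T_i)-\eta(T_0)|.
$$
The excess risk is $2\EE[g_0\bI(\mathcal M)]$, where $\mathcal M$ is the event that $k$-NN and the Bayes rule disagree at the test point. We cover $\mathcal M$ by four events.

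\paragraph{Step 1: small bias} If $b\le g_0/2$, Hoeffding's inequality bounds the probability of $\mathcal M$ given all covariates by $e^{-kg_0^2/2}$. Split the range of $g_0$ at the points $2^j/\sqrt k$, $j\ge0$, and use Assumption~\ref{ap:knn}(b). This gives
$$
\EE\big[g_0e^{-kg_0^2/2}\big]\le Ck^{-(1+\beta)/2}\le Ch^{\alpha(1+\beta)}.
$$

\paragraph{Step 2: small margin} For a large constant $C_1$, let
$$
\mathcal E=\left\{g_0>C_1\left(h\,p(T_0)^{-1/K}+\|\zeta_0\|+\delta\right)^\alpha\right\}.
$$
Outside $\mathcal E$, either $g_0p(T_0)^{\alpha/K}\le2C_1h^\alpha$ or $g_0\le2C_1(\|\zeta_0\|+\delta)^\alpha$. In the first case we use Assumption~\ref{ap:knn}(c). In the second we use Assumption~\ref{ap:knn}(b) conditionally on $\zeta_0$. Hence $\EE[g_0\bI(\mathcal E^c)]\le C(h+\delta)^{\alpha(1+\beta)}$.

\paragraph{Step 3: too few close points} Condition on a test point in $\mathcal E$, and let $r=\{4k/(s\,p(T_0))\}^{1/K}$. Then $r\le8h\,p(T_0)^{-1/K}\le1$, because $g_0\le1/2$ and $C_1$ is large. Call a training point close if $\|T_i-T_0\|\le r$ and $\|\zeta_i\|\le\sqrt{2K}\delta$. By independence and Markov's inequality, each point is close with probability at least $2k/s$. By Chernoff's bound, fewer than $k$ points are close with probability at most $e^{-k/4}\le Ch^{\alpha(1+\beta)}$.

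\paragraph{Step 4: noisy neighbors} It remains to treat the event on which $\mathcal E$ holds, at least $k$ points are close, and $b>g_0/2$. On this event every $i\in\mathcal N$ satisfies
$$
\|T_i+\zeta_i-T_0-\zeta_0\|\le\chi\left(r+\sqrt{2K}\delta+\|\zeta_0\|\right).
$$
Put $x_i=L\|\zeta_i\|^\alpha$. Since $\alpha\le1$ and $C_1$ is large, we get $|\eta(T_i)-\eta(T_0)|\le g_0/8+x_i$. Together with $b>g_0/2$, this implies
$$
{1\over k}\sum_{i\in\mathcal N}x_i\bI(x_i>g_0/8)>{g_0\over4}.
$$
If $i\in\mathcal N$ and $x_i>g_0/8$, then $g(T_i)\le9g_0/8+x_i\le10x_i$. Therefore
$$
g_0\le{4\over k}\sum_{i\in\mathcal N}f_i,\qquad{\rm where}\quad f_i=x_i\bI(g(T_i)\le10x_i).
$$
The variable $f_i$ depends only on the $i$th point. We now use Stone's covering lemma \citep[Chapters 5 and 11]{dgl}. It says that, among points of $\RR^K$ with distinct pairwise distances, each point is one of the $k$ nearest neighbors of at most $C_Kk$ others. Ties have probability zero because $F$ has a density. By exchangeability of the $s+1$ points,
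$$
\EE\Big[{1\over k}\sum_{i\in\mathcal N}f_i\Big]\le C_K\EE f_0\le C\EE x_0^{1+\beta}\le C\delta^{\alpha(1+\beta)}.
$$
The second inequality uses Assumption~\ref{ap:knn}(b) and the independence of $T_0$ and $\zeta_0$. Adding the four contributions proves (a).

\subsubsection{Two-sample testing}

We compare two moments of the observed and permuted statistics, as in \citet{wang} and \citet{kbw}. The statistic is translation invariant, so assume $\EE F=0$. Let $\nu=QU^T\mu$ and $\Omega=\Var(F)$. Then
$$
\|\nu\|\ge\|\mu\|\qquad{\rm and}\qquad\|\Omega\|_F\le\chi^2\left(\|\Lambda+U^T\Sigma U\|_F+\sqrt K\|\Sigma\|\tau^2\right).
$$
The type I error is at most $\gamma/2$ by exchangeability. It suffices to bound the type II error when $x=\|\Omega\|_F/(s\|\nu\|^2)$ is below a small constant.

Let $\mathcal A=\{\min(s_+,s_-)\ge s/4\}$, so that $\PP(\mathcal A^c)\le2e^{-s/8}$. On $\mathcal A$ we have $|w_{ij}|\le Cs^{-2}$ and $\sum_{j\ne i}w_{ij}=0$. Writing $F_i=Y_i\nu/2+\xi_i$, we obtain
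$$
E(D_W)=2\sum_{i\ne j}w_{ij}F_i^TF_j=2\|\nu\|^2+4\sum_i{Y_i\nu^T\xi_i\over s_{Y_i}}+2\sum_{i\ne j}w_{ij}\xi_i^T\xi_j .
$$
Given the labels, the $\xi_i$ are independent and centered, with covariance matrices bounded by $2\Omega$. The conditional variance of $E(D_W)$ is thus at most $C(\nu^T\Omega\nu/s+\|\Omega\|_F^2/s^2)$. It follows that $\PP(E(D_W)\le\|\nu\|^2,\mathcal A)\le C(x+x^2)$.

Next, let $\pi$ be a uniform permutation and $E^\pi=2\sum_{i\ne j}w_{\pi(i)\pi(j)}F_i^TF_j$. Put $R=\sum_{i\ne j}w_{ij}^2\le Cs^{-2}$. Because the row sums of $w$ vanish, $\EE_\pi[w_{\pi(i)\pi(j)}w_{\pi(i')\pi(j')}]$ equals
$$
{R\over s(s-1)},\qquad-{R\over s(s-1)(s-2)},\qquad{2R\over s(s-1)(s-2)(s-3)}
$$
when $\{i,j\}$ and $\{i',j'\}$ share two, one and no indices, respectively. The matrix of these moments has absolute row sums at most $Cs^{-4}$. Hence $\EE_\pi(E^\pi)^2\le Cs^{-4}\sum_{i\ne j}(F_i^TF_j)^2$ on $\mathcal A$. Since $\EE(F_i^TF_j)^2=\|\Omega\|_F^2$, we get $\PP(E^\pi\ge\|\nu\|^2,\mathcal A)\le Cx^2$.

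In total, $\PP(E^\pi\ge E(D_W))\le C(x+x^2)+2e^{-s/8}$. The test accepts only if a fraction at least $\gamma/4$ of the permutations have $E^\pi\ge E(D_W)$. Markov's inequality now proves (b).

\subsubsection{$k$-means clustering}

We follow the contraction strategy of \citet{lz}. Rescale the features so that $F_i=Y_i\nu/2+\xi_i$ with $\|\nu\|=1$. The $\xi_i$ are independent, $S^{-1}$-sub-Gaussian, and independent of the labels. Let $\Xi$ be the $s\times K$ matrix with rows $\xi_i^T$. We may assume $h_0\ge1/4$. By Lemma~\ref{lm:basic}(a) and Hoeffding's inequality, the event
$$
\mathcal A=\left\{\|\Xi\|\le C\varepsilon\sqrt s,\quad|s_+/s-1/2|\le(1/2-h_0)/2\right\}
$$
has probability at least $1-Ce^{-cs}$. We work on $\mathcal A$. For every index set $J$, vector $w$ and number $a>0$,
\begin{equation}\label{eq:count}
\Big\|\sum_{i\in J}\xi_i\Big\|\le C\varepsilon\sqrt{s|J|}\qquad{\rm and}\qquad
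{1\over s}\#\{i:|\langle\xi_i,w\rangle|\ge a\}\le{C\varepsilon^2\|w\|^2\over a^2}.
\end{equation}
Let $h_j$ be the fraction of wrong labels in the $j$th assignment, with the clusters named so that $h_1\le h_0$. Let $c_\pm$ be the centroids of that assignment. Point $i$ is wrong in the next assignment only if
\begin{equation}\label{eq:wrong}
-Y_i\langle\xi_i,c_+-c_-\rangle\ge\tfrac12\langle\nu-Y_i(c_++c_-),\,c_+-c_-\rangle .
\end{equation}

\paragraph{Step 1: one iteration} Suppose $h_j\le h_0$. In the cluster labeled $\pm1$, correct points outnumber wrong points by $s_\pm-h_js\ge cs$. By \eqref{eq:count}, $c_\pm=\pm a_\pm\nu/2+O(\varepsilon)$ with $a_\pm\in[c,1]$. The right side of \eqref{eq:wrong} is then at least $c/4-C\varepsilon$. For small $\varepsilon$, \eqref{eq:count} gives $h_{j+1}\le C\varepsilon^2\le h_0$. By induction, $h_j\le C\varepsilon^2$ for all $j\ge2$.

\paragraph{Step 2: contraction} Let $j\ge2$, and let $c_\pm^\ast=\pm\nu/2+O(\varepsilon)$ be the sample means of the true classes. The vectors $F_i-c_\pm^\ast$ sum to zero over the true class, so only wrongly labeled points contribute to $c_\pm-c_\pm^\ast$. By \eqref{eq:count},
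$$
\|c_\pm-c_\pm^\ast\|\le C\big(h_j+\varepsilon\sqrt{h_j}\big)\le C\varepsilon\sqrt{h_j}.
$$
The right side of \eqref{eq:wrong} is therefore at least $1/2-C_1\varepsilon$ for a constant $C_1$. Let $h^\ast$ be the fraction of indices with
\begin{equation}\label{eq:ideal}
-Y_i\langle\xi_i,c_+^\ast-c_-^\ast\rangle\ge1/2-(C_1+1)\varepsilon.
\end{equation}
If \eqref{eq:wrong} holds and \eqref{eq:ideal} fails, then $|\langle\xi_i,w\rangle|\ge\varepsilon$ for $w=(c_+-c_-)-(c_+^\ast-c_-^\ast)$. Hence \eqref{eq:count} gives
$$
h_{j+1}\le h^\ast+C\varepsilon^2h_j\le h^\ast+h_j/3.
$$
For $j\ge3+\log s$ we obtain $h_j\le3h^\ast/2+1/(3s)$. Both $h_j$ and $h^\ast$ are multiples of $1/s$, so $h_j\le2h^\ast$.

\paragraph{Step 3: the remaining error} Write $c_+^\ast-c_-^\ast=w_i+Y_i\xi_i/s_{Y_i}$. The vector $w_i$ is independent of $\xi_i$, and $\|w_i\|\le1+C\varepsilon$ on $\mathcal A$. The left side of \eqref{eq:ideal} is at most $-Y_i\langle\xi_i,w_i\rangle$. Conditioning on $w_i$ and the labels gives $\EE[h^\ast\bI(\mathcal A)]\le e^{-(1-C\varepsilon)S/8}$, which proves (c).

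The initial condition was used only on $\mathcal A$. On this event, Lemma~\ref{lm:basic}(b) shows that the top left singular vector of the feature matrix is within $C\varepsilon$ of $\pm(Y_1,\ldots,Y_s)/\sqrt s$. Its signs have mis-clustering rate at most $C\varepsilon^2$, so they are a valid initial assignment.

\subsubsection{Sample identification}

We have $F_1-F_2\sim N(\nu,\Omega)$, where
$$
\|\nu\|^2\ge\lambda_K\|z_1-z_2\|^2\qquad{\rm and}\qquad\|\Omega\|_F\le2\chi^2\left(\|U^T\Sigma U\|_F+\sqrt K\|\Sigma\|\tau^2\right).
$$
The statistic $\|F_1-F_2\|^2$ has mean $\|\nu\|^2+\Tr(\Omega)$ and variance $2\|\Omega\|_F^2+4\nu^T\Omega\nu$. By Chebyshev's inequality, the critical value is at most $\Tr(\Omega)+C\|\Omega\|_F$. By the same inequality, the type II error is at most $\gamma/2$ once $\|\nu\|^2\ge C'\|\Omega\|_F$. This proves (d).

\subsection{Proof of Theorem~\ref{thm:spectral}}

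Rescale the data so that $\sigma^2=n$, and hence $\lambda=\ell$. Then $A_j=\bZ B^T+\bE_j$, where $\bZ,\bE_1,\bE_2$ are independent. The rows of $\bZ$ are independent, isotropic and $1$-sub-Gaussian. The rows of $\bE_j$ are independent and $3$-sub-Gaussian.

\paragraph{Step 1: norm bounds} By Theorem 5.39 and Remark 5.40 of \citet{versh}, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:Z}
\|\bZ^T\bZ/N-I_K\|\le C\sqrt{(K+t)/N}\le1/2.
\end{equation}
We apply Lemma~\ref{lm:basic}(a) eight times, each time conditionally on the other factor, and use $K\le d$ and $K+t\le N$. With probability at least $1-10e^{-t}$, both \eqref{eq:Z} and the following bounds hold for $j=1,2$:
\begin{gather*}
\|\bE_j\|\lesssim\sqrt{N+d},\qquad\|\bE_jU\|\lesssim\sqrt N,\qquad\|\bZ^T\bE_j\|\lesssim\sqrt{N(d+t)},\\
\|\bE_1^T\bE_2\|\lesssim\sqrt{(N+d)(d+t)},\qquad\|\bE_1\bE_2^T\|\lesssim\sqrt{(N+d)N}.
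\end{gather*}
Expanding the two products gives
\begin{align}
\|A_1^TA_2-B\bZ^T\bZ B^T\|&\lesssim\sqrt{\ell N(d+t)}+\sqrt{(N+d)(d+t)},\label{eq:cov}\\
\|A_1A_2^T-\bZ\Lambda\bZ^T\|&\lesssim N\sqrt\ell+\sqrt{(N+d)N}.\label{eq:gram}
\end{align}
The matrices $B\bZ^T\bZ B^T$ and $\bZ\Lambda\bZ^T$ have rank $K$, and their $K$th singular values are at least $N\ell/2$.

\paragraph{Step 2: the case $N\ge d$} The right side of \eqref{eq:cov} is at most $CN\ell\tau_m$. Since $d+t\le m$, we have $(d+t)/(m\ell)\le\{(d+t)/(m\ell^2)\}^{1/2}$. The assumption on $m$ therefore makes $\tau_m$ smaller than any prescribed constant. Lemma~\ref{lm:basic}(b) gives $\|(I-P)W\|\le C\tau_m\le1/2$. The columns of $W$ are orthonormal, so the singular values of $Q$ lie in $[\sqrt3/2,1]$. Hence $\tau\lesssim\tau_m$ and $\chi\le2$.

\paragraph{Step 3: the case $N<d$} Now $m\le3d$, so the assumption on $m$ makes both $d/(N\ell^2)$ and $1/\ell$ smaller than any prescribed constant. Let $P_Z$ be the projection onto the column space of $\bZ$. By \eqref{eq:gram} and Lemma~\ref{lm:basic}(b),
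$$
\|(I-P_Z)V\|\le C\left({1\over\sqrt\ell}+\sqrt{d\over N\ell^2}\right)\le{1\over2}.
$$
With \eqref{eq:Z}, this places the singular values of $\bZ^TV$ in $[\sqrt N/2,\sqrt{2N}]$. We have
$$
Q^T=U^TA_1^TV=\Lambda^{1/2}\bZ^TV+(\bE_1U)^TV,
$$
and the last term has norm at most $C\sqrt N$. Since $\ell$ is large, all singular values of $Q$ are of order $\sqrt{N\ell}$. Thus $\chi\lesssim1$. Finally, $\|(I-P)W\|\le\|\bE_1\|\lesssim\sqrt d$, so $\tau\lesssim\sqrt{d/(N\ell)}\lesssim\tau_m$.

\paragraph{Step 4: estimation error} The norm $\|\hat M^{\ast\ast}-UU^T\|$ is the sine of the largest principal angle, so it is at most $\tau$. If $m\ge C(d+t)/\ell$, then $d\le N\ell$, and the right side of \eqref{eq:cov} is at most $CN\ell\tau_m$ in both cases. With \eqref{eq:Z}, we get
$$
\|A_1^TA_2/N-BB^T\|\lesssim\ell\left(\sqrt{(K+t)/m}+\tau_m\right).
$$
Symmetrizing does not increase this error. By Weyl's inequality, keeping the top $K$ eigenpairs at most doubles it.

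\subsection{Proof of Theorem~\ref{thm:radius}}

\subsubsection{Upper bound}

The proofs of Theorem~\ref{thm:down}(b) and (d) show that the tests succeed when $\|\nu\|^2\ge C\|\Omega\|_F/s$ and $\|\nu\|^2\ge C\|\Omega\|_F$, respectively. Those arguments do not use the dimension of $F$. Taking $F=X$ gives the bounds with $d_m=d$.

If $m\ge C_0d/\ell^2$, apply Theorem~\ref{thm:spectral} with $t=\log(40/\gamma)$. With probability at least $1-\gamma/4$, it gives $\chi\lesssim1$ and $1+\tau^2\lesssim q$. Theorem~\ref{thm:down} at error level $\gamma/2$ then gives the bounds with $d_m=Kq^2$.

Finally, $\Var(Z)=I_K$ implies $\|\mu\|^2\le4\kappa\lambda$. Hence $(r_{\rm ts}^\ast)^2\lesssim\lambda$, which also covers bounded $s$.

\subsubsection{Lower bound}

Rescale so that $\sigma=1$. The deviations of the views from their averages $\bar X_i$ are independent of everything else and have a known law. We may therefore replace the unlabeled data by the vectors $\sqrt n\bar X_i=\sqrt nBZ_i+N(0,I_d)$. We construct null and alternative mixtures whose total variation distance is below $1/4$, by the second moment method \citep{is}. Revealing further variables to the test can only increase this distance.

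For a unit vector $v\in\RR^K$ we use the following hypotheses. In sample identification, the null is $z_1=z_2=0$, and the alternative is $z_1=rv$, $z_2=0$. In two-sample testing, take independent $G_i\sim N(0,1)$ and $\xi_i\sim N(0,I_K)$. For $0\le b\le1/2$, generate the downstream variables as
\begin{equation}\label{eq:alt}
Y_i=\sign(G_i),\qquad Z_i=\xi_i+\left\{bG_i-\big(1-\sqrt{1-b^2}\big)v^T\xi_i\right\}v.
\end{equation}
Then $Z_i\sim N(0,I_K)$ for every $b$, and $b=0$ is a null hypothesis. Moreover, $\mu=\sqrt{8/\pi}\,bBv$, so $\|\mu\|^2\ge\lambda b^2$ for $B\in\mathcal B$.

\paragraph{Step 1: the latent variation} Fix $B$, draw $v$ uniformly from the sphere, and reveal $(Z_i,G_i)$ for $i\le s$. These vectors have law $N(0,I+\Delta_v)$ with $\Delta_v=b(ve_{K+1}^T+e_{K+1}v^T)$. A direct calculation gives $\det(I-\Delta_v\Delta_{v'})=(1-b^2\langle v,v'\rangle)^2$. By Lemma~\ref{lm:basic}(d), the second moment of the likelihood ratio is
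$$
\EE(1-b^2\langle v,v'\rangle)^{-s}\le\EE\exp(2sb^2|\langle v,v'\rangle|),
$$
where $v'$ is an independent copy of $v$. By Lemma~\ref{lm:basic}(c), this is close to one if $sb^2\le c\sqrt K$. Hence $(r_{\rm ts}^\ast)^2\gtrsim\lambda\min(1,\sqrt K/s)$.

\paragraph{Step 2: the unknown subspace} Let $\lambda'=\sqrt\kappa\lambda$, and give $B$ independent $N(0,\lambda'/d)$ entries. Since $d\ge CK$, the bound \eqref{eq:Z} applied to the rows of $B$ shows that $B\in\mathcal B$ with probability at least $0.99$. Restricting the prior to $\mathcal B$ thus changes each mixture by at most $0.01$. Draw $v$ uniformly from the sphere.

Stack the vectors $\sqrt n\bar X_i$ and the downstream observations as the rows of one matrix. Given the latent variables, this matrix has the law $P_A$ of Lemma~\ref{lm:design}. The rows of $A$ are the latent vectors, multiplied by $\sqrt{n\lambda'}$ in the unlabeled sample and by $\sqrt{\lambda'}$ downstream. Reveal the unlabeled latent vectors and, in two-sample testing, all $G_i$ and $\xi_i$. The null then has a fixed matrix $A_0$, and the alternative has the matrix $A_0+a_vv^T$ for a vector $a_v$. By Assumption~\ref{ap:lower},
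$$
\EE\|A_0\|^2\lesssim\lambda\{n(m+K)+s+K\}\lesssim m\ell.
$$
So with probability at least $0.99$, the number $\rho$ in Lemma~\ref{lm:design} satisfies $1/\rho\gtrsim q$.

In sample identification, $\|a_v\|^2=\lambda'r^2$. In two-sample testing, \eqref{eq:alt} gives $\EE\|a_v\|^2\le2\lambda'sb^2$. In that case we replace $a_v$ by zero whenever $\|a_v\|^2>200\lambda'sb^2$, which changes the mixture by at most $0.01$. Lemma~\ref{lm:design} now gives
$$
(r_{\rm id}^\ast)^2\gtrsim{\min(\sqrt d,\sqrt Kq)\over\lambda}\qquad{\rm and}\qquad
(r_{\rm ts}^\ast)^2\gtrsim\min\left\{\lambda,{\min(\sqrt d,\sqrt Kq)\over s}\right\}.
$$
Together with Step 1, this proves the last claim of the theorem. If $m\ge d/\ell^2$, then $\sqrt Kq\le\sqrt K+\sqrt{Kd/m}\le2\sqrt d$. The lower bounds with $d_m=Kq^2$ follow.

\paragraph{Step 3: below the spectral threshold} Let $d'=d-K+1$, draw $u$ uniformly from the unit sphere of $\RR^{d'}$, and take
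\begin{equation}\label{eq:prior}
B=\sqrt\lambda\begin{pmatrix}u&0\\0&I_{K-1}\end{pmatrix}.
\end{equation}
Let $v=e_1$. The last $K-1$ coordinates of the data are independent of the rest and have the same law under both hypotheses, so we discard them. The unlabeled and downstream data then have the form in Lemma~\ref{lm:below}. The vectors $a_1$ and $a_2$ list the first latent coordinates, multiplied by $\sqrt\ell$ and $\sqrt\lambda$, respectively.

Condition on $R=\|a_1\|^2/\ell$, which is at most $100m$ with probability at least $0.99$. Then $a_1$ is uniform on a sphere, and Lemma~\ref{lm:basic}(c) gives
\begin{equation}\label{eq:k1}
\EE e^{x\langle a_1,a_1'\rangle}\le\exp\left({\ell^2R^2x^2\over2m}\right).
\end{equation}
If $R\le100m$ and $m\ell^2\le c_0d$ with $c_0$ small, the first condition of Lemma~\ref{lm:below} holds with $y_0=1/2$.

In sample identification, $a_2$ is deterministic, and the second condition holds with $\omega=\lambda r^2/\sqrt{d'}$. This proves $(r_{\rm id}^\ast)^2\gtrsim\sqrt d/\lambda$.

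In two-sample testing, let $G=(G_i)_{i\le s}$ and $\xi=(e_1^T\xi_i)_{i\le s}$. Then $a_2=w+\sqrt{\lambda(1-b^2)}\,\xi$, where $w=\sqrt\lambda\,bG$. Condition also on $G$ and $\|\xi\|$. With probability at least $0.98$, both $\|G\|^2$ and $\|\xi\|^2$ are at most $100s$. In that case $\|a_2\|^2\le400\lambda s$, and $a_2-w$ is $100\lambda$-sub-Gaussian. Integrating first over $a_2'$ and then over $a_2$ gives
$$
\EE e^{x\langle a_2,a_2'\rangle}\le\exp\left(x\|w\|^2+C\lambda^2sx^2\right).
$$
The second condition of Lemma~\ref{lm:below} thus holds with
\begin{equation}\label{eq:omega}
\omega=C\left({\lambda b^2s\over\sqrt d}+{\lambda^2s\over d}\right).
\end{equation}
Since $s\le mn$, we have $\lambda^2s\le m\ell^2\le c_0d$. So $\omega$ is small if $\lambda b^2\le c\sqrt d/s$, and in particular if $b=0$. Both mixtures are then close to the law under which the downstream observations are pure noise, independent of the labels. The triangle inequality gives $(r_{\rm ts}^\ast)^2\gtrsim\min(\lambda,\sqrt d/s)$. With Step 1, this proves the lower bounds for $d_m=d$.

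\subsection{Proof of Theorem~\ref{thm:jump}}

Assumption~\ref{ap:lower} holds for large $d$. The preceding proof gives the Euclidean upper bounds and the lower bounds of oracle order for every $y$. Two bounds remain. We again take $\sigma=1$.

\subsubsection{Upper bound for $y>1$}

We use the standard resolvent argument for spiked models \citep{paul}. Let $\bX$ be the $m\times d$ matrix with rows $\sqrt n\bar X_i^T$, and let $W$ consist of its top $K$ right singular vectors. Let $U_\perp$ complete $U$ to an orthogonal matrix, and put $\bX_1=\bX U$ and $\bX_2=\bX U_\perp$. These matrices are independent. The rows of $\bX_1$ are $N(0,I+n\Lambda)$, and $\bX_2$ is standard Gaussian. Write $\varrho=\lim d/m=\ell^2/y$.

We use two classical facts \citep[Chapters 3 and 5]{bs}. First, $\|\bX_2\|^2/m\to(1+\sqrt\varrho)^2$ in probability. Second, by the Marchenko--Pastur law, for every $z>(1+\sqrt\varrho)^2$ the matrix $R=mzI-\bX_2\bX_2^T$ satisfies $\Tr(R^{-1})\to f(z)$ in probability, where $f(z)$ is the smaller root of
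$$
z={1\over f}+{\varrho\over1-f}.
$$
As $z\downarrow(1+\sqrt\varrho)^2$, this root tends to $1/(1+\sqrt\varrho)$. Since $\ell>\sqrt\varrho$, we can fix $z>(1+\sqrt\varrho)^2$ with $(1+\ell)f(z)>1$.

With probability tending to one, $R\succ0$ and $\|R^{-1}\|_F^2\le C/m$. Chebyshev's inequality, applied conditionally on $\bX_2$, gives
$$
\bX_1^TR^{-1}\bX_1=f(z)(I+n\Lambda)+o_p(1),
$$
uniformly over $\mathcal B$. Hence, with probability tending to one, the matrix
$$
R^{-1/2}(\bX\bX^T-mzI)R^{-1/2}=R^{-1/2}\bX_1\bX_1^TR^{-1/2}-I
$$
has $K$ positive eigenvalues. By Sylvester's law of inertia, $\sigma_K(\bX)^2>mz$. Every unit vector $w$ in the column space of $W$ then satisfies
$$
\sqrt{mz}\le\|\bX w\|\le\|\bX_1\|\,\|U^Tw\|+\|\bX_2\|.
$$
Also $\|\bX_1\|\le C\sqrt m$ with probability tending to one, so $\|U^Tw\|\ge c$. Thus $\tau$ and $\chi$ are at most $1/c$, and Theorem~\ref{thm:down} gives the oracle rates.

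\subsubsection{Lower bound for $y<1$}

Repeat Step 3 of the preceding lower bound. Since $R/m\to1$ in probability, \eqref{eq:k1} gives the first condition of Lemma~\ref{lm:below} with $y_0=(1+y)/2$, with probability tending to one. The second term in \eqref{eq:omega} tends to zero because $s=o(d)$. The rest of the argument is unchanged.

\subsection{Proof of Theorem~\ref{thm:label}}

Take $\sigma=1$ and the prior \eqref{eq:prior}. In part (b), rotate the latent space so that $\theta=\|\theta\|e_1$. As before, we discard the last $K-1$ coordinates.

\paragraph{Step 1: the best rule for one label} Consider predicting the label $Y$ of one observation $x=\sqrt\lambda zu+N(0,I_{d'})$, where $z=e_1^TZ$. Reveal the latent variables and labels of all other observations. The other data then have the sufficient statistic
$$
V=\sqrt Ju+N(0,I_{d'}).
$$
Here $J$ is the sum of their squared first latent coordinates, weighted by $\ell$ in the unlabeled sample and by $\lambda$ downstream. In both parts, $\EE J\le2m\ell$.

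In both parts $z$ is symmetric, and $\EE(Y|z)$ is odd and has the sign of $z$. The function
$$
\psi(a)=\EE\left[Ye^{\sqrt\lambda za-\lambda z^2/2}\right]=\EE\left[Y\sinh(\sqrt\lambda za)e^{-\lambda z^2/2}\right]
$$
is therefore odd, and positive for $a>0$. The posterior mean of $Y$ has the sign of $\int e^{\sqrt JV^Tu}\psi(u^Tx)\,du$. Pair each $u$ satisfying $u^Tx>0$ with its reflection $\tilde u$ in the hyperplane orthogonal to $x$. We have $V^T(u-\tilde u)=2(u^Tx)(V^Tx)/\|x\|^2$, so the integral has the sign of $V^Tx$. Thus $\sign(V^Tx)$ minimizes the error averaged over the prior.

Let $\Theta$ be the angle between $V$ and $u$. Then $\tan^2\Theta$ is a chi-squared variable with $d'-1$ degrees of freedom divided by $(u^TV)^2$. Moreover, $\EE(u^TV)^2\le2m\ell+1\le3m\ell$. It follows that
\begin{equation}\label{eq:angle}
\PP\left(\tan^2\Theta\ge{cd\over m\ell}\right)\ge{1\over2}.
\end{equation}

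\paragraph{Step 2: classification} We can write $Y=\sign(G)$, where $G$ and $z$ are jointly normal with unit variances and correlation $1/2$. Given $u$ and $V$, the correlation between $G$ and $V^Tx$ is at most $a(\Theta)$, where
$$
a(\Theta)={1\over2}\sqrt{\lambda\over\lambda+1+\tan^2\Theta}.
$$
Two centered jointly normal variables with correlation $a$ have different signs with probability $\arccos(a)/\pi$. The Bayes rule for known $u$ is $\sign(u^Tx)$, with error $\arccos(a(0))/\pi$. Since $\lambda\ge1$, the excess risk of $\sign(V^Tx)$ is at least
$$
{a(0)-a(\Theta)\over\pi}\ge c\min\left(1,{\tan^2\Theta\over\lambda+1}\right).
$$
The bound in (a) now follows from \eqref{eq:angle}.

It remains to check Assumption~\ref{ap:knn}. Write $T=(T_1,T')$ for the first and the remaining coordinates of $T\sim N(0,I_K)$. We have $\eta(T)=\Phi(a_0T_1)$ with $a_0=a(0)/\sqrt{1-a(0)^2}\in[1/3,1]$. Hence $g(T)\asymp\min(|T_1|,1)$, and conditions (a) and (b) hold with $\alpha=\beta=1$. By the symmetry of balls and Jensen's inequality, $p(y)\ge c_Ke^{-\|y\|^2/2}$. The event in condition (c) therefore implies
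$$
\min(|T_1|,1)\le C_Kt\,e^{\|T\|^2/(2K)}.
$$
On $\{|T_1|\le1\}$ this gives $|T_1|\le C_K't\,e^{\|T'\|^2/(2K)}$, and we integrate over $T_1$ first. On $\{|T_1|>1\}$ we use Markov's inequality. Each part contributes at most $C_K''t^2\,\EE e^{\|T\|^2/K}$, and the expectation is finite for $K\ge3$.

\paragraph{Step 3: clustering} Given $u$ and $V$, the error of $\sign(V^Tx)$ is at least
$$
\Phi\left(-{\|\mu\|\over2\sqrt{\lambda+1+\tan^2\Theta}}\right).
$$
By \eqref{eq:angle}, every predictor of a single label has average error at least $p_0=c\exp\{-C\|\mu\|^2/(\lambda+q)\}$. Let $\hat Y$ be any clustering, with mis-clustering rate $h$. For $i\ne j$, the product $\hat Y_i\hat Y_jY_j$ predicts $Y_i$ from the data and the revealed labels. Hence $\PP(\hat Y_i\hat Y_j\ne Y_iY_j)\ge p_0$. Exactly $2s^2h(1-h)$ ordered pairs satisfy $\hat Y_i\hat Y_j\ne Y_iY_j$. Therefore $\EE h\ge(s-1)p_0/(2s)\ge p_0/4$, which proves (b).

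\subsection{Lemmas}\label{sc:lemmas}

The first lemma collects standard facts.

\begin{lemma}\label{lm:basic}
\begin{enumerate}[label=(\alph*)]
\item Let $\bE$ have independent $v$-sub-Gaussian rows, and let $L_1,L_2$ be fixed matrices of ranks $r_1,r_2$. With probability at least $1-e^{-t}$,
$$
\|L_1\bE L_2\|\le C\|L_1\|\|L_2\|\sqrt{v(r_1+r_2+t)}.
$$
\item Let $M$ have rank $K$, and let $P_M$ be the projection onto its column space. If $\|R\|\le\sigma_K(M)/2$, the top $K$ left singular vectors $\hat U$ of $M+R$ satisfy $\|(I-P_M)\hat U\|\le2\|R\|/\sigma_K(M)$.
\item Let $u$ be uniform on the unit sphere of $\RR^j$, and let $\xi=\sqrt j\,u_1$. Then $\sqrt j\,u$ is $1$-sub-Gaussian, and $\EE e^{a\xi^2/2}\le(1-a)^{-1/2}$ for $0\le a<1$. Consequently, $\EE e^{a|\xi|}\le1+Ca$ for $0\le a\le1$.
\item Let $\Delta_1,\Delta_2$ be symmetric with spectral norms less than one, and let $\mathcal L_j$ be the density of $N(0,I+\Delta_j)$ with respect to $N(0,I)$. Under $N(0,I)$, $\EE[\mathcal L_1\mathcal L_2]=\det(I-\Delta_1\Delta_2)^{-1/2}$.
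\end{enumerate}
\end{lemma}

\begin{proof}
For (a), $x^T\bE x'$ is $v$-sub-Gaussian for unit vectors $x,x'$. Take a union bound over $1/4$-nets of the unit spheres in the row space of $L_1$ and the column space of $L_2$. These nets have at most $9^{r_1}$ and $9^{r_2}$ points.

For (b), write $\hat U=(M+R)\hat V\hat D^{-1}$, where $\hat V$ and $\hat D$ hold the top right singular vectors and singular values. Then use $(I-P_M)M=0$ and Weyl's inequality.

For (c), $\EE\xi^{2i}=j^i(2i-1)!!/\{j(j+2)\cdots(j+2i-2)\}$ is at most the corresponding Gaussian moment. The last claim follows from $e^{a|\xi|}\le1+ae^{|\xi|}$.

Part (d) is a Gaussian integral, combined with the identity
\[
(I+\Delta_1)\{(I+\Delta_1)^{-1}+(I+\Delta_2)^{-1}-I\}(I+\Delta_2)=I-\Delta_1\Delta_2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:design}
For a matrix $A$ with $K$ columns, let $P_A$ be the law of a matrix with $d$ independent $N(0,I+AA^T/d)$ columns. Fix $A_0\ne0$, and put $\rho=\|A_0\|^2/(d+\|A_0\|^2)$. Let $v$ be uniform on the unit sphere of $\RR^K$, and let $v\mapsto a_v$ be any measurable map with
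$$
\|a_v\|^2\le t:=\omega\min\left(\sqrt d,{\sqrt K\over\rho}\right).
$$
Then the total variation distance between $\EE_vP_{A_0+a_vv^T}$ and $P_{A_0}$ is at most $C\sqrt\omega$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We may assume that $\omega$ is positive and smaller than an absolute constant. Let $\Sigma_0=I+A_0A_0^T/d$, and put
$$
x=\Sigma_0^{-1/2}a_v/\sqrt d,\qquad M=\Sigma_0^{-1/2}A_0/\sqrt d,\qquad y=Mv.
$$
Then $\|x\|^2\le t/d$ and $\|M\|^2=\rho\le1$. After multiplication by $\Sigma_0^{-1/2}$, the columns have covariance $I$ under $P_{A_0}$. Under the alternative they have covariance $I+\Delta_v$, where
$$
\Delta_v=xy^T+yx^T+xx^T\qquad{\rm and}\qquad\|\Delta_v\|_F\le3\sqrt{t/d}.
$$
Let primes refer to an independent copy $v'$ of $v$. By Lemma~\ref{lm:basic}(d), the second moment of the likelihood ratio is $\EE\det(I-\Delta_v\Delta_{v'})^{-d/2}$. For any square matrix $H$ with $\|H\|_F\le1/2$,
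$$
-\log\det(I-H)=\sum_{j\ge1}{\Tr(H^j)\over j}\le\Tr(H)+\|H\|_F^2.
$$
For $H=\Delta_v\Delta_{v'}$, we have $\|H\|_F^2\le81t^2/d^2$ and
$$
\Tr(H)=2\langle x,x'\rangle\langle y,y'\rangle+2\langle x,y'\rangle\langle x',y\rangle
+2\langle x,x'\rangle\big(\langle x,y'\rangle+\langle x',y\rangle\big)+\langle x,x'\rangle^2 .
$$
Define three variables with values in $[0,1]$ by
$$
\xi_1={|\langle y,y'\rangle|\over\rho},\qquad\xi_2={|\langle x,y'\rangle|\over\sqrt{t\rho/d}},\qquad\xi_3={|\langle x',y\rangle|\over\sqrt{t\rho/d}}.
$$
Given $v$, both $\xi_1$ and $\xi_2$ have the form $|\langle w,v'\rangle|$ with $\|w\|\le1$. The same holds for $\xi_3$ with $v$ and $v'$ exchanged. Each $\xi_j$ is therefore stochastically dominated by $|v_1|$. Using $2t\sqrt{t\rho/d}\le t\rho+t^2/d$, we obtain
$$
d\,\Tr(H)\le3t\rho(\xi_1+\xi_2+\xi_3)+3t^2/d.
$$
By H\"older's inequality and Lemma~\ref{lm:basic}(c), the second moment is at most
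$$
e^{42t^2/d}\,\EE\exp\left(\tfrac92t\rho|v_1|\right)\le e^{42\omega^2}\,\EE\exp\left(\tfrac92\omega\sqrt K|v_1|\right)\le1+C\omega.
$$
The Cauchy--Schwarz inequality turns this into the bound on total variation.
\end{proof}

The last lemma adapts the second moment method for spiked matrices \citep[see, e.g.,][]{pwbm}. Both hypotheses contain the same unlabeled data, and these data need not be close to pure noise in total variation. We therefore bound the difference of two likelihood ratios.

\begin{lemma}\label{lm:below}
Let $u$ be uniform on the unit sphere of $\RR^{d'}$, let $a_1,a_2$ be bounded random vectors, and let $\bE_1,\bE_2$ be standard Gaussian matrices, all independent. Let $a_j'$ be an independent copy of $a_j$. Suppose that $0\le y_0<1$ and that, for all real $x$,
$$
k_1(x):=\EE e^{x\langle a_1,a_1'\rangle}\le e^{y_0d'x^2/2}\qquad{\rm and}\qquad
k_2(x):=\EE e^{x\langle a_2,a_2'\rangle}\le e^{\omega(\sqrt{d'}|x|+d'x^2)}.
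$$
Then the laws of $(a_1u^T+\bE_1,\,a_2u^T+\bE_2)$ and $(a_1u^T+\bE_1,\,\bE_2)$ are within $C\sqrt\omega$ in total variation, where $C$ depends only on $y_0$.
\end{lemma}

\begin{proof}
We may assume $\omega\le(1-y_0)/8$. Let $\mathcal L$ and $\mathcal L_0$ be the densities of the two laws with respect to the law of $(\bE_1,\bE_2)$, and let $\EE_0$ denote expectation under that law. Put $x=\langle u,u'\rangle$, where $u'$ is an independent copy of $u$. Two Gaussian shifts by $M$ and $M'$ have likelihood ratios with inner product $e^{\Tr(M^TM')}$. Hence
$$
\EE_0\mathcal L^2=\EE[k_1(x)k_2(x)]\qquad{\rm and}\qquad\EE_0[\mathcal L\mathcal L_0]=\EE_0\mathcal L_0^2=\EE k_1(x).
$$
Write $\xi=\sqrt{d'}x$. Using $k_1\ge0$, $e^a-1\le ae^a$ and $|\xi|\le1+\xi^2$, we get
$$
\EE_0(\mathcal L-\mathcal L_0)^2=\EE\big[k_1(x)(k_2(x)-1)\big]\le\omega e^\omega\,\EE\left[(1+2\xi^2)e^{(y_0+4\omega)\xi^2/2}\right].
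$$
Since $y_0+4\omega\le(1+y_0)/2<1$, Lemma~\ref{lm:basic}(c) bounds the last expectation by a constant that depends only on $y_0$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\end{document}
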